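# The Time Cost of Small Proofs from Congruence Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Congruence closure decides ground equalities in near-linear time, but its proofs can unfold into exponentially many rewrite steps. Flatt et al. call this number of steps the *tree size*. They gave an $O(n^5)$ algorithm that finds its minimum, $\mathrm{opt}$, and an $O(n\log n)$ heuristic with no guarantee. This paper studies how much time a guarantee costs.

We show, with no complexity assumption, that for $n\le B\le n^2/40$ some input of size at most $n$ has $\mathrm{opt}\le n$, while all its proofs with at most $B$ inferences have tree size $2^{\Omega(n^2/B)}$. Thus every $O(n\log n)$ algorithm that writes out its inferences can miss the optimum by a factor of $2^{\Omega(n/\log n)}$. For symbols of bounded arity, we then give a deterministic algorithm that runs in time $\tilde O(B)$ and achieves tree size $2^{\tilde O(n^2/B)}\,\mathrm{opt}^{O(\log\log n)}$. When $\mathrm{opt}$ is polynomial in $n$, the two bounds match up to polylogarithmic factors in the time and in the exponent.

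With more time, we achieve tree size $2\,\mathrm{opt}^{\log_2 2k}$ in time $\tilde O(n^{2+1/k})$, and $2\,\mathrm{opt}^{1+\varepsilon}$ in matrix multiplication time. Finally, we reduce Orthogonal Vectors to estimating $\mathrm{opt}$ within a polynomial, a task that requires no proof to be written.

## I. Introduction

SMT solvers and equality saturation engines use congruence closure to reason about equality [2], [3]. A client that does not trust such a tool asks it for a proof and replays that proof, often one rewrite at a time. The number of rewrites then governs the cost of verification. In a hardware case study by Flatt, Coward, Willsey, Tatlock and Panchekha [1], each rewrite required its own equivalence check, and a smaller proof cut one verification run from 4.7 hours to 2.3.

Flatt et al. named this measure *tree size* and gave two algorithms for it. TreeOpt finds the optimum but is too slow for routine use. Their greedy algorithm is asymptotically as fast as congruence closure and does well on benchmarks, but it has no guarantee. They suggest that better size estimates might improve it. Can any algorithm that fast come provably close to the optimum? If not, what can each additional amount of time buy?

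We answer both questions in the worst case, for algorithms that write out their proofs. We first construct inputs whose proofs of small tree size all contain far more inferences than there are terms in the input. On these inputs, time $B$ forces tree size $2^{\Omega(n^2/B)}$, although the optimum is at most $n$.

We then show that the number of inferences is essentially the only obstacle, provided that a polynomial loss in the optimum is acceptable. This takes two ideas. The first is to approximate only the cheaper premise of each transitivity step, which keeps errors from compounding through nested congruences. The second is to run this search on a small part of the e-graph at a time, and to contract the proved equalities whenever that part grows too large.

Together, these results identify the trade-off. On inputs with bounded arity and a polynomial optimum, the best tree size that can be guaranteed in time $n^{2-\gamma}$ is $2^{n^{\gamma+o(1)}}$, for every fixed $0<\gamma<1$. Table I lists the algorithms.

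| Algorithm | Time | Tree size |
|---|---|---|
| Greedy [1] | $O(n\log n)$ | can be $2^{\Omega(n/\log n)}\,\mathrm{opt}$ (Theorem 1) |
| Theorem 4, for $1\le m\le n$ | $\tilde O(nm)$ | $\le 2^{\tilde O(n/m)}\,\mathrm{opt}^{O(\log\log n)}$ |
| Theorem 2, for $1\le k\le\log_2 n$ | $\tilde O(n^{2+1/k})$ | $\le 2\,\mathrm{opt}^{\log_2 2k}$ |
| Theorem 3, for fixed $\varepsilon>0$ | $n^{\omega+o(1)}$ | $\le 2\,\mathrm{opt}^{1+\varepsilon}$ |
| TreeOpt [1] | $O(n^5)$ | $\mathrm{opt}$ |

*Table I. Bounds for inputs of size $n$ and bounded arity. The notation $\tilde O$ hides powers of $\log n$, and $\omega<2.372$ is the exponent of matrix multiplication.*

Section III proves the lower bound. Section IV gives the algorithms that take at least quadratic time, and Section V extends the first of them to smaller budgets. Section VI considers algorithms that only estimate the optimum.

## II. Background and Related Work

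An *input* consists of a set $E$ of ground equations and two distinct terms $s,t$ whose equality follows from $E$. All terms are stored in a DAG with one node per distinct subterm. We write $T$ for this set of subterms and $n=|T|+|E|$ for the size of the input. As in [1], arities are bounded by a constant. Running times refer to a word RAM with $O(\log n)$-bit words.

***Congruence Closure.*** Given a partition of $T$, two terms *match* if they have the same head symbol and their corresponding arguments lie in the same classes. Matching is an equivalence relation.

The standard data structure [2], [3] maintains a partition under merges, starting from singletons. After each merge it *reports* some pairs of terms, so that the pairs reported so far always form a spanning forest of the matching relation. There are therefore fewer than $n$ reports in total.

To do this, it files one term from each matching class under its symbol and argument classes. A merge renames the class with fewer members and argument occurrences, and refiles the affected terms. When two terms collide, it reports them and keeps one. With balanced search trees, any sequence of merges takes $O(n\log^2 n)$ time.

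Ordinary congruence closure merges the two sides of every equation and every reported pair. Our algorithm will delay the reported pairs.

***Congruence Proofs.*** We use the usual calculus, with sharing of subproofs.

**Definition 1.** A *proof* is a DAG of equations between arbitrary ground terms. Each node is an axiom from $E$, or follows from its children by reflexivity, symmetry, transitivity or congruence. Congruence infers $f(u_1,\dots,u_j)=f(v_1,\dots,v_j)$ from the equations $u_i=v_i$. The *length* of a proof is its number of nodes. Its *tree size* is the number of axiom leaves after it is unfolded into a tree.

A *rewrite step* replaces one occurrence of one side of an equation by the other side. Its *depth* is the number of symbols above that occurrence. A proof flattens into a rewrite sequence with one step per axiom leaf of its unfolding. The depth of that step is the number of congruence nodes above the leaf.

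Let $d(u,v)$ be the least number of rewrite steps from $u$ to $v$. This is also the least tree size of a proof of $u=v$. We write $\mathrm{opt}=d(s,t)$. Each merge in ordinary congruence closure raises the largest distance within a class from $\Delta$ to $O(\Delta+1)$, so $\mathrm{opt}\le 2^{O(n)}$.

***Shrinking Congruence Proofs.*** Nieuwenhuis and Oliveras [3] extract proofs from a spanning forest of the merges. Minimizing the number of distinct equations in a proof is NP-hard [4], and we do not study that measure here.

The closest work is [1]. It stores a *c-graph* containing redundant equations and congruence edges, and searches that graph for a proof of small tree size. Our $\mathrm{opt}$ is the optimum when all congruence edges are available. To stay within its time bound, the greedy algorithm keeps only $O(n)$ of them. Andreotti, Barbosa and Flatt [5] adapted the approach to cvc5. Knuth's generalization of Dijkstra's algorithm [6] directly gives the exact optimum in $O(n^3)$ arithmetic operations, and we do not claim that bound as new.

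***Techniques from Other Work.*** Our search combines Knuth's algorithm with the greedy spanner of Althöfer et al. [7], in the hop-counting form of Roditty and Zwick [8]. Theorem 3 also uses rounded distance products [9] and the contraction of short edges at each scale [10].

The lower bound builds on the familiar example of two unary automata with cycles of coprime lengths. It resembles the trade-offs of Razborov [12], in which limiting one measure of a proof pushes another far above its usual worst case. Section VI is related to quadratic hardness results for automata intersection [13], with an added step that makes the gap exponential.

## III. A Lower Bound on Tree Size

The hard inputs are built in stages. A proof can pass a stage by using the previous stage once, very deep inside a term. Otherwise it must use the previous stage at least three times.

**Definition 2.** Let $N\ge2$ and $r\ge1$. The input $I(N,r)$ has unary symbols $f,g$, constants $s_0,t_0$, and the equation $s_0=t_0$. For $i=1,\dots,r$, define the terms
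$$a_i=g(s_{i-1}),\qquad b_i=g(t_{i-1}),\qquad s_i=f^{N-1}(a_i),\qquad t_i=f^{N}(b_i).$$
Stage $i$ contributes the two equations
$$f^N(a_i)=a_i,\qquad f^{N+1}(b_i)=b_i.$$
The goal is $s_r=t_r$.

This input has size $r(2N+5)+3$. Put $M=N(N+1)$.

We can rewrite $s_i$ to $f^{M-1}(a_i)$ in $N$ steps. We can then rewrite the inner $s_{i-1}$ to $t_{i-1}$, and reduce $f^{M-1}(b_i)$ to $t_i$ in $N-1$ steps. Hence $\mathrm{opt}\le 1+r(2N-1)$.

**Lemma 1.** *A rewrite sequence from $s_i$ to $t_i$ whose steps have depth at most $h$ has at least $3^{\,i-h/M}$ steps.*

*Proof.* We use induction on $i$. For $i=0$ there is at least one step, so $h\ge0$ and the bound holds.

Let $i\ge1$. Every equation preserves the number of occurrences of $g$. So every term of the sequence has the form $f^j(g(u))$, where $u$ contains $i-1$ occurrences of $g$. Equations of later stages cannot apply. Each step is therefore of one of three kinds:

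- it rewrites inside $u$ and leaves $j$ unchanged;
- it has $u=s_{i-1}$ before and after, and changes $j$ by $\pm N$;
- it has $u=t_{i-1}$ before and after, and changes $j$ by $\pm(N+1)$.

Mark the terms in which $u$ is $s_{i-1}$ or $t_{i-1}$. A *crossing* is the part of the sequence between two consecutive marked terms with different values of $u$. A crossing contains only steps of the first kind, so it gives a rewrite sequence between $s_{i-1}$ and $t_{i-1}$. The number of crossings is odd.

If there are at least three crossings, the induction hypothesis gives at least $3\cdot3^{\,i-1-h/M}$ steps.

Suppose there is exactly one crossing, and let $j$ be the exponent during it. The steps before it give $j\equiv-1\pmod N$. The steps after it give $j\equiv-1\pmod{N+1}$. Hence $j+1\ge M$. The subterm $u$ lies at depth $j+1$, so the steps of the crossing have depth at most $h-M$ within $u$. The induction hypothesis gives at least $3^{\,i-1-(h-M)/M}=3^{\,i-h/M}$ steps. ∎

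**Theorem 1.** *Let $n\le B\le n^2/40$. There is an input of size at most $n$, over two unary symbols and two constants, with $\mathrm{opt}\le n$, on which every proof with at most $B$ congruence nodes has tree size at least $2^{\,n^2/(100B)}$.*

*Proof.* Take $I(N,r)$ with $N=\lceil 12B/n\rceil$ and $r=\lfloor n/(3N)\rfloor$. Then $12\le N\le 13B/n<n/3$. It follows that $r\ge1$, and so $r\ge n/(6N)$. The input size and $\mathrm{opt}$ are both at most $3rN\le n$. Also $rM/2\ge nN/12\ge B$.

A proof with at most $B$ congruence nodes flattens to steps of depth at most $B$. By Lemma 1, its tree size is at least
$$3^{\,r-B/M}\ \ge\ 3^{\,r/2}\ \ge\ 3^{\,n^2/(156B)}\ \ge\ 2^{\,n^2/(100B)}.\qquad∎$$

Theorem 1 applies to every algorithm, deterministic or randomized, that writes out a proof in time $B$. The argument uses only the depth of the steps, so it covers two other formats as well.

First, it covers rewrite sequences whose terms are written as shared DAGs, since a step of depth $h$ needs a term with at least $h$ nodes. Second, it covers proofs inside a c-graph with $B$ congruence edges, since no edge is used in its own subproof. In particular, keeping only $O(n)$ congruence edges can force tree size $2^{\Omega(n)}$, however the edges are chosen.

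## IV. Approximately Optimal Tree Size

### A. Rule Systems

We will run the same search on the input and on contractions of it. The following definition covers both. A *pair* is an unordered pair of distinct elements.

**Definition 3.** A *rule system* consists of a set $V$ with $|V|\le n$ and a set of rules. A rule has a pair as its conclusion, a bounded list of pairs as premises, and a price of 0 or 1. Rules without premises have price 1. A *derivation* is a tree built from rules and from transitivity, which infers $\{u,v\}$ from $\{u,w\}$ and $\{w,v\}$. Its *cost* is the sum of the prices in the tree.

Let $D(u,v)$ be the least cost of deriving $\{u,v\}$, with $D(u,u)=0$. A cheapest derivation with the fewest nodes never repeats a pair along a branch. It therefore has at most $n^2$ levels.

The input defines a system $\mathcal R_0$ on $V=T$. Each equation between distinct terms is a rule without premises. Any two distinct terms $f(p_1,\dots,p_j)$ and $f(q_1,\dots,q_j)$ form the conclusion of a rule of price 0. That rule has one premise $\{p_i,q_i\}$ for each $i$ with $p_i\ne q_i$.

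**Lemma 2.** *In $\mathcal R_0$, $D(u,v)=d(u,v)$ for all $u,v\in T$.*

*Proof.* A derivation gives a proof whose tree size is its cost, so $d\le D$. For the converse, use induction on $d(u,v)$, and then on the height of $u$. Take a shortest rewrite sequence from $u$ to $v\ne u$.

If some step rewrites $p$ to $q$ at depth 0, then $p,q\in T$. We have $D(u,v)\le D(u,p)+1+D(q,v)$, and the hypothesis applies to both parts.

Otherwise $u$ and $v$ have the same head symbol, and the steps divide among their arguments. Apply the hypothesis to the arguments, and then use the rule for $\{u,v\}$. ∎

### B. Searching with a Spanner

The system $\mathcal R_0$ has $O(n^2)$ rules, but there are about $n^3$ instances of transitivity. The search in Figure 1 uses transitivity only when one premise is an edge of a sparse graph $H$.

```
 1  def search(k):
 2    H = graph with no edges
 3    for each rule without premises: offer(conclusion, 1)
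 4    while some unsettled pair has an offer:
 5      settle the unsettled pair {u,v} with the least offer
 6      δ(u,v) = that offer
 7      for each rule whose last unsettled premise was {u,v}:
 8        offer(conclusion, price + sum of δ over the premises)
 9      if H has no u-v path with at most 2k-1 edges:
10        add {u,v} to H
11      for each settled {p,q} and edge {q,q'} of H with p ≠ q',
12          where one of these two pairs is {u,v}:
13        offer({p,q'}, δ(p,q) + δ(q,q'))
```
*Figure 1. The search, for an integer $1\le k\le\log_2 n$. Each settled pair records the inference behind its least offer.*

We call $\delta(u,v)$ the *value* of the pair. Set $\delta(u,u)=0$, and set $\delta=\infty$ for pairs that are never settled. The recorded inferences form a DAG, which unfolds to a derivation of each settled pair with cost at most its value.

Values can be exponentially large, so each offer is rounded up to a floating-point number with relative error at most $n^{-5}$. Values never exceed $2^{O(n^2)}$, so $O(\log n)$ bits suffice. Any $n$ successive roundings lose a factor of at most $\lambda=1+n^{-3}$, and $\lambda^{n^2}<2$.

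Each offer made in the loop is at least the value just settled. Pairs are therefore settled in nondecreasing order of value. Three facts follow.

1. The value of a pair is at most every offer made to it.
2. Each settled pair $\{w,v\}$ is joined in $H$ by a path of at most $2k-1$ edges, each of value at most $\delta(w,v)$.
3. If a simple path in $H$ from $q$ to $q'$ has total value $y$, then $\delta(p,q')\le\lambda(\delta(p,q)+y)$ for every $p$.

Fact 2 comes from lines 9–10. Fact 3 comes from applying line 13 and Fact 1 along the path.

**Lemma 3.** *Let $c=\log_2 2k$. A complete run of the search gives $\delta(u,v)\le 2D(u,v)^c$ for all $u,v$.*

*Proof.* We show that a pair with a derivation of cost $x$ and at most $h$ levels has value at most $\lambda^hx^c$. The lemma follows by taking $h=n^2$. We use induction on $h$.

Suppose the derivation ends in a rule of price $\pi$, with premises of costs $x_i$. Since $\pi\in\{0,1\}$ and $c\ge1$, the value is at most
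$$\lambda\Big(\pi+\sum_i\lambda^{h-1}x_i^c\Big)\le\lambda^h\Big(\pi+\sum_i x_i\Big)^c.$$

Suppose instead that it infers $\{u,v\}$ by transitivity. Name the ends so that $\{u,w\}$ has cost $x_1$ and $\{w,v\}$ has cost $x_2\le x_1$. Facts 2 and 3 give
$$\delta(u,v)\le\lambda\big(\delta(u,w)+(2k-1)\,\delta(w,v)\big)\le\lambda^h\big(x_1^c+(2k-1)x_2^c\big).\tag{1}$$
The function $(x_1+x_2)^c-x_1^c$ is nondecreasing in $x_1$. At $x_1=x_2$ it equals $(2^c-1)x_2^c=(2k-1)x_2^c$. So the right side of (1) is at most $\lambda^h(x_1+x_2)^c$. ∎

**Lemma 4.** *An initial part of a run whose offers mention only $\nu$ elements of $V$ takes time $\tilde O(\nu^{2+1/k})$, plus $\tilde O(1)$ for each rule supplied.*

*Proof.* Each rule is filed under its premises and counts how many are unsettled. Offers are kept in a priority queue.

The graph $H$ has no cycle of length at most $2k$, so it has $O(\nu^{1+1/k})$ edges [7]. Line 13 makes $O(\nu)$ offers per edge.

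For line 9, maintain the number of edges on a shortest $H$-path between each $p$ and $q$, capped at $2k$. After an insertion, check the new edge for each source $p$ and propagate any decreases. A decrease at $q$ scans the edges at $q$, and each entry decreases at most $2k$ times. The total work is $O(k\nu)$ per edge. ∎

Applying Lemmas 2–4 to $\mathcal R_0$ gives our first algorithm.

**Theorem 2.** *For every integer $1\le k\le\log_2n$, a deterministic algorithm finds a proof of tree size at most $2\,\mathrm{opt}^{\log_2 2k}$ in time $\tilde O(n^{2+1/k})$.*

### C. Nearly Optimal Tree Size

Inequality (1) loses the most when the two premises have comparable costs. Matrix products can handle those inferences in batches. We use the following result of Alon and Naor [11]: the Boolean product of two $\nu\times\nu$ matrices, with a witness for each nonzero entry, can be computed deterministically in time $\nu^{\omega+o(1)}$.

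**Theorem 3.** *For every fixed $0<\varepsilon\le1$, a deterministic algorithm finds a proof of tree size at most $2\,\mathrm{opt}^{1+\varepsilon}$ in time $n^{\omega+o(1)}$.*

*Proof.* We may assume that $n$ is large. Run the search on $\mathcal R_0$ with $k=\lfloor\log_2n\rfloor$, so that $H$ has $O(n)$ edges. Let $\sigma=2k-1$. Let $\eta$ be the largest power of two that is at most $\varepsilon\sigma^{-1/\varepsilon}/16$, so $1/\eta$ is polylogarithmic. Write $H_x$ for the graph on $T$ formed by the edges of $H$ with value at most $x$.

*The extra offers.* The *checkpoints* are the numbers $2^e(1+i\eta)$ for integers $e\ge0$ and $0\le i<1/\eta$. We process them in increasing order. Checkpoint $x$ is processed between iterations of the loop, as soon as no unsettled pair has an offer of at most $x$.

At checkpoint $x$, put $z=\eta x/(8n)$ and choose a representative in each component of $H_z$. Let $W$ contain the representatives that share their component of $H_x$ with another representative. For each $y\in\{\eta x,2\eta x,\dots,x\}$, use one Boolean product to find the distinct $u,v\in W$ for which a third element $w\in W$ has $\delta(u,w)\le x$ and $\delta(w,v)\le y$. Offer $x+y$ to each such pair, recording the witness $w$.

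These offers exceed $x$ and need no rounding. So Facts 1–3 still hold, and the pairs settled at checkpoint $x$ are exactly those of value at most $x$.

*An approximate triangle inequality.* We claim that
$$\delta(u,v)\le(1+8\eta)\big(\delta(u,w)+\delta(w,v)\big).\tag{2}$$
Let $\alpha=\delta(u,w)$ and $\beta=\delta(w,v)$. We may assume $0<\beta\le\alpha<\infty$. Let $x$ be the first checkpoint that is at least $(1+2\eta)\alpha$. Then $x\le(1+4\eta)\alpha\le2\alpha$.

Suppose we move both ends of a pair within their components of $H_z$. By Fact 3, this adds at most $2nz\le\eta\alpha/2$ to its value, up to a factor of $\lambda^2$. If the value was at most $4\alpha$, it therefore rises by at most $\eta\alpha$.

The representatives $u',w',v'$ of $u,w,v$ thus satisfy $\delta(u',w')\le x$ and $\delta(w',v')\le\beta+\eta\alpha\le x$. If they are distinct, Fact 2 puts all three in $W$. The least $y\ge\beta+\eta\alpha$ then gives
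$$\delta(u',v')\le x+y\le\alpha+\beta+7\eta\alpha.$$
If they are not distinct, the bound $\alpha+\beta+7\eta\alpha$ is immediate. Moving back to $u$ and $v$ proves (2).

*Tree size.* Repeat the induction of Lemma 3 with $c=1+\varepsilon$. Only the transitivity case changes. Put $\theta=x_2/x_1\le1$.

If $\sigma\theta^\varepsilon\le1$, then $1+\sigma\theta^c\le1+\theta\le(1+\theta)^c$, and (1) completes the step. Otherwise $\theta>\sigma^{-1/\varepsilon}$, so
$$(1+\theta)^c\ge(1+\theta^c)(1+\varepsilon\theta/2)\ge(1+\theta^c)(1+8\eta),$$
and (2) completes the step.

*Time.* Stop when $\{s,t\}$ is settled. Its value is $2^{O(n)}$, so there are $\tilde O(n)$ checkpoints. Finding $W$ takes $O(n)$ time at each.

Consider the fewer than $n$ edges that joined two components of $H$ when they were added. The size of $W$ is at most twice the number of these edges with value in $(z,x]$. Each edge is counted at $O(\eta^{-1}\log n)$ checkpoints. The sizes of the sets $W$ therefore sum to $\tilde O(n)$, and all the products together take time $n^{\omega+o(1)}$. ∎

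## V. Budgeted Optimization of Proof Tree Size

The search of Section IV may settle a quadratic number of pairs. This section limits it to $O(m)$ classes at a time, for a parameter $m$.

**Theorem 4.** *Let $1\le m\le n$ and $1\le k\le\log_2n$ be integers. A deterministic algorithm running in time $\tilde O(n\,m^{1+1/k})$ finds a proof of length $O(nm+n\log n)$ and tree size at most*
$$\big(n^{O(n/m)}\cdot\mathrm{opt}\big)^{\log_2 2k}.$$

### A. Searching in Phases

The algorithm uses the data structure of Section II and appends every reported pair to a list $Q$. It works in phases. Within a phase, $P$ denotes the partition at the start of that phase, and $[u]$ denotes the class of $u$ in $P$.

**Definition 4.** The system $\mathcal R_P$ has the classes of $P$ as its elements. Any terms $p=f(p_1,\dots,p_j)$ and $q=f(q_1,\dots,q_j)$ with $[p]\ne[q]$ give a rule of price 1 and conclusion $\{[p],[q]\}$. The rule has one premise $\{[p_i],[q_i]\}$ for each $i$ with $[p_i]\ne[q_i]$.

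```
 1  def budgeted(m, k):
 2    merge the two sides of every equation        # initial phase
 3    commit()
 4    while s and t are in different classes:
 5      P = current partition
 6      if |Q| > m:                                # flush phase
 7        old = Q; Q = empty list
 8        merge every pair in old
 9      else:                                      # search phase
10        run search(k) on R_P,
11          merging each pair as soon as it is settled,
12          until |Q| > m or s and t are in one class
13      commit()
14    return the proof s = representative = t
```
*Figure 2. The budgeted algorithm. Every merge appends its reports to $Q$. Merging two terms that are already in one class does nothing.*

Between phases, each class has a representative, and each term has a stored proof that it equals its representative. Let $X\ge1$ bound the tree sizes of these proofs. Initially they are all reflexivity, and $X=1$.

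A rule of $\mathcal R_P$ becomes a proof between representatives as follows. Go from the representative of $[p]$ to $p$, then to $q$ by congruence, and then to the representative of $[q]$. Each argument $p_i$ goes to its representative, through the premise if there is one, and on to $q_i$. This adds $O(1)$ nodes and $O(X)$ to the tree size. Since every rule has price 1, a derivation of cost $x$ becomes a proof of tree size $O(Xx)$.

In a search phase, let $K$ be the last value settled. In other phases, let $K=1$. A flushed pair matches under $P$, so it either lies in one class or gives a rule without premises. Thus, in every phase, each merge joins two classes of $P$ by a proof of tree size $O(XK)$ between their representatives.

The procedure `commit` updates the stored proofs. In each new class, it keeps the representative of the largest old class. The merges of the phase form a tree on the old classes inside the new class, and `commit` composes proofs along that tree. The new bound is
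$$X'=O(nXK).\tag{3}$$

This needs $O(1)$ nodes per merge and per term whose representative changes. A term's class at least doubles whenever its representative changes. All commits together therefore create $O(n\log n)$ nodes in $\tilde O(n)$ time.

### B. Bounding the Running Time

Each flush removes more than $m$ of the fewer than $n$ reported pairs. Each search phase is either the last phase or is followed by a flush. So there are $O(n/m)$ phases.

We cannot afford to list $\mathcal R_P$ in each search phase. The next lemma shows that $Q$ identifies all the rules we need.

**Lemma 5.** *During a search phase, every rule of $\mathcal R_P$ whose premises have all been settled and merged is given by two terms that occur in $Q$.*

*Proof.* Call two terms *twins* if they match under $P$ and lie in the same class of $P$. This is an equivalence relation. Replacing a term by a twin does not change the rules it gives. A reported pair that is no longer in $Q$ was merged in an earlier flush, so its terms are twins.

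Let $p,q$ give a rule whose premises have been settled and merged. Then $p$ and $q$ match under the current partition, so a path of reported pairs joins them. They are not twins, because $[p]\ne[q]$. Some pair on the path is therefore in $Q$.

The first term on the path that occurs in $Q$ is a twin of $p$. The last such term is a twin of $q$. These two terms give the same rule. ∎

We implement the search by creating rules only for pairs of terms that occur in $Q$. After settling a pair, we merge it and test the stopping condition. If the search continues, we create the rules for terms that have just entered $Q$, and then proceed from line 7 of Figure 1. A new rule whose premises are already settled makes its offer at once.

By Lemma 5, every rule makes its offer in the same iteration as it would if all of $\mathcal R_P$ had been supplied. A duplicate rule only repeats an offer. The phase is therefore an initial part of a run of the search on $\mathcal R_P$.

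Rules are created only while $|Q|\le m$. So there are $O(m^2)$ rules, and offers mention at most $2m$ classes. By Lemma 4, the phase takes time $\tilde O(m^{2+1/k})$, apart from its merges. It creates $O(m^2)$ proof nodes. Summing over the phases and adding the merges, flushes and commits gives the time and length bounds of Theorem 4.

### C. Bounding the Tree Size

By (3), it remains to bound the product of the values $K$. We measure progress by the cheapest equality that is still unproved:
$$\rho(P)=\min\big(\{\mathrm{opt}\}\cup\{d(u,v): u,v\in T\text{ lie in different classes of }P\}\big).$$
We have $1\le\rho(P)\le\mathrm{opt}$, and merging classes never decreases $\rho$. The algorithm does not need to know this quantity.

**Lemma 6.** *Suppose the two sides of every equation lie in one class of $P$. Let $D_P$ denote least cost in $\mathcal R_P$. Then*
$$D_P([u],[v])\le n^2\,d(u,v)/\rho(P).$$

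*Proof.* Assume that $[u]\ne[v]$ and $d(u,v)<\infty$. By Lemma 2, $\{u,v\}$ has a derivation in $\mathcal R_0$ with cost $d(u,v)$ and at most $n^2$ levels. Delete every subtree whose conclusion lies within one class of $P$. This deletes all uses of equations.

Each remaining node originally had a subtree of cost at least $\rho(P)$. Subtrees rooted on the same level are disjoint. So each level retains at most $d(u,v)/\rho(P)$ nodes.

Now replace each term by its class. A remaining rule, with its remaining premises, becomes a rule of $\mathcal R_P$. A transitivity node that keeps both premises remains a transitivity node. If it loses one premise, the other premise becomes equal to its conclusion, and the node can be skipped. It cannot lose both.

The result is a derivation in $\mathcal R_P$ in which each node contributes at most 1 to the cost. ∎

Lemmas 3 and 6 show that a complete run on $\mathcal R_P$ settles $\{[s],[t]\}$. A search phase therefore always reaches its stopping condition.

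*Proof of Theorem 4.* Only the tree size remains. Let $c=\log_2 2k$. Consider a search phase that starts with partition $P$ and ends with $P'$. Let $P''$ be the partition just before its last pair is settled.

The terms $s$ and $t$ are still separated in $P''$. So $\rho(P'')=d(u,v)$ for some $u,v$ separated in $P''$. The pair $\{[u],[v]\}$ is unsettled at that moment. If the search continued to completion, its value would therefore be at least $K$. Lemmas 3 and 6 give
$$K\le2\left(\frac{n^2\rho(P'')}{\rho(P)}\right)^c\le2\left(\frac{n^2\rho(P')}{\rho(P)}\right)^c.$$

The final bound also holds in the other phases, where $K=1$. By (3), each phase multiplies $X$ by at most $n^{O(c)}\big(\rho(P')/\rho(P)\big)^c$. The ratios $\rho(P')/\rho(P)$ telescope to at most $\mathrm{opt}$, and there are $O(n/m)$ phases. At the end,
$$X\le n^{O(cn/m)}\,\mathrm{opt}^c.$$
The returned proof has tree size at most $2X$. ∎

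### D. The Trade-off

Taking $k=\lfloor\log_2n\rfloor$ and $m=\lceil B/n\rceil$ in Theorem 4 gives time $\tilde O(B)$ and tree size $2^{\tilde O(n^2/B)}\,\mathrm{opt}^{O(\log\log n)}$, for any $n\le B\le n^2$. We can now compare this with Theorem 1.

**Corollary 1.** *Fix $C\ge1$. Consider inputs of bounded arity with size at most $n$ and $\mathrm{opt}\le n^C$, and algorithms that write out a proof as in Definition 1.*

1. *For fixed $0<\gamma<1$, time $O(n^{2-\gamma})$ suffices for tree size $2^{\tilde O(n^\gamma)}$. Every algorithm with that running time returns tree size $2^{\Omega(n^\gamma)}$ on some such input.*
2. *Tree size polynomial in $n$ requires time $\Omega(n^2/\log n)$. It is achievable in time $O(n^{2+\varepsilon})$ for every fixed $\varepsilon>0$.*

*Proof.* Both lower bounds follow from Theorem 1. For the first upper bound, choose $B$ above to be $n^{2-\gamma}$ divided by a sufficiently large power of $\log n$. For the second, use Theorem 2 with a constant $k>1/\varepsilon$. ∎

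The case $k=1$ gives a statement about proofs that needs no restriction on $\mathrm{opt}$. For $n\log n\le B\le n^2$, every input has a proof of length $O(B)$ and tree size at most $2^{O((n^2/B)\log n)}\,\mathrm{opt}$. So the exponent in Theorem 1 cannot be improved by more than a logarithmic factor in this range.

## VI. Estimating Tree Size

Theorem 1 does not cover an algorithm that uses a more compressed proof format or only estimates $\mathrm{opt}$. For these algorithms we give a reduction.

The *Orthogonal Vectors* problem asks whether two lists of $N$ vectors in $\{0,1\}^\ell$ contain an orthogonal pair, with one vector from each list. It has been conjectured to admit no $N^{2-\varepsilon}\mathrm{poly}(\ell)$ algorithm. Several conjectures of this kind were refuted in 2026 [14], [15], so we state only the reduction. No earlier result depends on it.

**Theorem 5.** *Let $0<\varepsilon\le1$ and $C\ge1$ be constants. Suppose that an algorithm computes a number between $\mathrm{opt}$ and $(n\cdot\mathrm{opt})^C$ in time $O(n^{2-\varepsilon})$, on inputs containing only constants and three unary symbols. Then Orthogonal Vectors can be solved in time $N^{2-\varepsilon}\mathrm{poly}(\ell,\log N)$.*

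*Proof.* Assume that no coordinate is 1 in every vector, since otherwise the answer is no. Call each list entry an *item*. Give each item a word over $\{0,1,*\}$ of length $L=\ell+2\lceil\log_2N\rceil$, as follows.

- For the first list, replace each 0 by $*$. Append the item's index in binary, and then a block of $*$'s.
- For the second list, replace each 0 by $*$ and each 1 by 0. Append a block of $*$'s, and then the item's index.

Two words *clash* at a position if one has 0 there and the other has 1. Two distinct items have no clash exactly when they form an orthogonal pair from different lists. Every position has a $*$ in some word.

Repeat each word $r$ times, and put $J=rL$. Introduce constants $o,s,t$, and constants $v_0,\dots,v_J$ for each item $v$. The equations are:

- $v_0=o$ for every item $v$;
- $v_j=f_b(v_{j-1})$ for $b\in\{0,1\}$, whenever letter $j$ of $v$ is $b$ or $*$;
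- $s=g(v_J)$ for items in the first list, and $t=g(v_J)$ for items in the second.

The input has size $n=O(rLN)$. By induction on $j$, the constants $v_j$ of all items are provably equal, because some word has $*$ at position $j$. Hence $s=t$ is provable.

Suppose that $u,v$ are an orthogonal pair. Rewrite $s$ to $g(u_J)$ and expand down to $u_0$, choosing at each position a bit that both words allow. Rewrite $u_0$ to $o$ and then to $v_0$. Fold back up to $g(v_J)$ and rewrite to $t$. Thus $\mathrm{opt}\le2rL+4$.

Suppose that there is no orthogonal pair. Write $d_j(u,v)=d(u_j,v_j)$. Divide the terms into layers. Layer 0 contains $o$ and the $v_0$. For $1\le j\le J$, layer $j$ contains the $v_j$ and the terms $f_b(v_{j-1})$. The last layer contains $s$, $t$ and the terms $g(v_J)$. By induction on derivations, $\mathcal R_0$ derives only pairs within one layer.

Expand the top transitivity steps of a derivation of $\{u_j,v_j\}$ into a chain of rule conclusions, and cut the chain at its constants. Each piece starts with an equation, continues by congruences under a single symbol $f_b$, and ends with an equation. By Lemma 2, $d_j$ is therefore the shortest-path metric of the following graph on items. Two items $u,v$ are adjacent when they do not clash at position $j$, and their edge has weight $d_{j-1}(u,v)+2$. In particular, $d_j\ge d_{j-1}$.

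Let $\mu$ be the least distance between distinct items at the start of one repetition. Every pair clashes somewhere in that repetition. At that position, a path between the two items needs at least two edges, so their distance is at least $2\mu$ from then on. Hence $d_J\ge2^r$ for all distinct items. A chain from $s$ to $t$ must use a congruence between two terms $g(u_J)$ and $g(v_J)$, so $\mathrm{opt}\ge2^r$.

Take $r$ to be a sufficiently large constant multiple of $\log(NL)$. Then $(n(2rL+4))^C<2^r$, and the estimate distinguishes the two cases. ∎

## VII. Conclusion and Future Work

For written-out proofs on inputs with a polynomial optimum, the product of running time and the logarithm of the best guaranteed tree size is $n^2$, up to polylogarithmic factors. This holds from near-linear to quadratic time. Better size estimates cannot give the greedy algorithm a good worst-case guarantee, because the proofs it would need do not fit within its budget. Slightly more than quadratic time gives a polynomial guarantee on every input of bounded arity.

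Several questions remain. Our exponent of $\mathrm{opt}$ grows as the running time approaches $n^2$, and we do not know whether time $\tilde O(n^2)$ allows a constant exponent. We also have no unconditional lower bound for estimating $\mathrm{opt}$ without writing a proof.

The algorithms have not been implemented, and the lower bound is consistent with the good benchmark results in [1]. The hard inputs of Section III rely on rewriting very deep inside cyclic classes. It would be useful to know which restrictions on depth or cycles allow a guarantee in near-linear time.
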